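\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\sr}{\mathrm{sr}}

\title{Deep Hedging without Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

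\begin{abstract}
Deep hedging is commonly implemented with networks that see only the current state of the market and the previous position. We determine the objectives for which this restriction costs nothing in every Markov market with frictions.

Among monotone, upper semi-continuous functionals of the law of the loss, they are exactly the infima of non-decreasing functions of exponential certainty equivalents. These are also exactly the objectives for which deterministic Markov policies are optimal in all finite Markov decision processes.

A law-invariant convex risk measure with the Lebesgue property qualifies if and only if its penalty is a function of relative entropy. For every other such risk measure, no fixed finite memory suffices in all markets, and independent books cannot always be hedged separately.

Expected shortfall does not qualify. In martingale markets with $n$ trading periods and arbitrary frictions, the restriction multiplies its risk premium by at most a constant times $\sqrt n$, and this order is attained.
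\end{abstract}

\maketitle

\noindent\textbf{Key words and phrases:} deep hedging, convex risk measures, Markov policies, relative entropy, expected shortfall, market frictions.

\noindent\textbf{MSC 2020 Classification:} 91G70, 91G20, 90C40.

\section{Introduction}

A desk that hedges a book of derivatives has to decide what its trading rule may look at. The full history of the market is always enough, but it grows with every trading date and every underlying. A hedging method can scale only if most of it may be discarded.

The deep hedging method of Buehler, Gonon, Teichmann and Wood \cite{BGTW18} minimizes a convex risk measure of terminal wealth over strategies given by neural networks. Its approximation result concerns networks that receive the full history. Its experiments use the much smaller \emph{semi-recurrent} form
\begin{equation}\label{eq:sr}
\delta_k=f_k(I_k,\delta_{k-1}),
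\end{equation}
where $I_k$ is the current market state and $\delta_{k-1}$ the previous position. This reduction is suggested for Markov markets in \cite[Remark~4.6]{BGTW18}, and it is then used with both expected shortfall and entropic risk. A second reduction appears in \cite[Section~5.4]{BGTW18}, where the hedges of independent books are expected to separate for some unspecified class of risk measures.

Neither reduction is automatic. A rule of the form \eqref{eq:sr} is not told the gains and losses made so far, and the best attitude to the next risk may depend on them. This leads to three questions:
\begin{itemize}
\item Section~\ref{sec:general}: For which objectives, convex or not, is \eqref{eq:sr} sufficient in every Markov market?
\item Section~\ref{sec:convex}: Which convex risk measures are these? Does a finite memory enlarge the class, and when do independent books separate?
\item Section~\ref{sec:ES}: How much can be lost under expected shortfall?
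\end{itemize}

For a loss $L$, write $K_\lambda(L)=\lambda^{-1}\log\E[e^{\lambda L}]$. Theorem~\ref{thm:general} shows that a monotone, upper semi-continuous objective $R$ permits the reduction \eqref{eq:sr} if and only if
\[
R(L)=\inf_{\lambda\in\R}g_\lambda\big(K_\lambda(L)\big)
\]
for non-decreasing functions $g_\lambda$. We assume neither convexity, cash-invariance, smoothness nor any form of dynamic consistency.

For law-invariant convex risk measures with the Lebesgue property, Theorem~\ref{thm:convex} shows that the two reductions of \cite{BGTW18} are equivalent. Each holds if and only if
\[
\rho(X)=\sup_\Q\big(\E_\Q[-X]-\psi(H(\Q|\P))\big)
\]
for a non-decreasing convex function $\psi$ of the relative entropy. Every other risk measure fails already in a two-period martingale market with one instrument, proportional costs and position limits. It still fails if the strategy is given any fixed number of memory states. The only coherent members of the class are the expectation and the entropic value at risk.

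In particular expected shortfall is excluded. Theorem~\ref{thm:ES} finds the exact order of the loss: over all martingale Markov markets with $n$ periods, the largest factor by which \eqref{eq:sr} raises the risk premium is of order $\sqrt n$. The upper bound allows arbitrary costs and constraints, including non-convex ones. These are worst-case statements, and we make no claim about the size of the gap in a particular model such as Heston's.

\subsection{Related literature}

The sufficiency parts of our classifications rest on known ideas. Dynamic programming for exponential utility goes back to \cite{HM72}. The entropic value at risk was studied in \cite{FK11} and \cite{AJ12}, and \cite{HPG23} observed that it has optimal Markov policies because it is an infimum of entropic criteria. For expected shortfall and for general utilities it is known that optimal policies may depend on the past, and that it is enough to add the accumulated loss to the state, see \cite{BO11} and \cite{BR14}. Our contribution is the converse for general objectives, together with the sharp order of the loss under expected shortfall.

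The closest converse results concern other properties. Within expected utility, choices that do not depend on wealth characterize exponential and linear utilities \cite{Pra64}, and \cite{RW09} studies the related cost of deciding on independent risks separately. By \cite{KS09}, law-invariant time-consistent risk measures are entropic. By \cite{MGV23}, exponential utilities are essentially the only functionals that distributional dynamic programming optimizes exactly. Monotone statistics that are additive for independent risks are classified in \cite{MPST24}. We require only that the optimal value be reached by Markov or by decoupled strategies, however these are found. The resulting class is different: the entropic value at risk is neither time-consistent nor additive.

In the hedging literature, \cite{HTZ21} adds hidden states to \eqref{eq:sr} because the market is not Markov. Here the market is Markov and the need for memory comes from the objective. The approaches of \cite{BMW22} and \cite{ZG26} replace the terminal risk measure by a recursive one.

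Our proofs use the idea of a local utility function \cite{Mac82}. The construction in Section~\ref{sec:ES} is related to the marginal-matching policies of \cite{DS66}, and its square root arises in the same way as in the bound of \cite{MZ77} on the variation of a bounded martingale.

\subsection{Outline}

Section~\ref{sec:setting} introduces the markets and strategies. Sections~\ref{sec:general} and~\ref{sec:convex} contain the two classifications, and Section~\ref{sec:ES} treats expected shortfall. Section~\ref{sec:digits} explains to what extent an unconstrained position can itself serve as memory.

\section{Setting: Markov markets with frictions}\label{sec:setting}

A \emph{Markov market} has dates $0,\dots,n$ and is driven by a finite-state Markov chain $I_0,\dots,I_n$. The transition probabilities may depend on time, and $I_0$ may be random. The chain generates the filtration $(\Fc_k)$. The prices $S_k\in\R^d$ of the hedging instruments are functions of $I_k$. The book may contain several maturities, so the liability is $Z=Z_0+\dots+Z_n$, where $Z_k$ is a function of $I_k$.

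\subsubsection*{Trading strategies}
A \emph{strategy} is an adapted process $\delta=(\delta_k)_{k<n}$ with $\delta_k\in\Hc_k(I_k,\delta_{k-1})$, where the constraint sets are arbitrary non-empty subsets of $\R^d$. We set $\delta_{-1}=\delta_n=0$. Given cost functions $c_k\ge0$ with $c_k(\cdot,0)=0$, the terminal loss is
\[
L(\delta)=Z-\sum_{k=0}^{n-1}\delta_k\cdot(S_{k+1}-S_k)+C(\delta),
\qquad
C(\delta)=\sum_{k=0}^nc_k(I_k,\delta_k-\delta_{k-1}).
\]
In the \emph{sum} of two independent Markov markets, liabilities and costs are added, and each market keeps its own instruments and constraints.

\begin{definition}
A strategy is \emph{semi-recurrent} if it has the form \eqref{eq:sr}. It has \emph{memory $m$} if
\[
(\delta_k,j_k)=f_k(I_k,\delta_{k-1},j_{k-1})
\]
with $j_k\in\{1,\dots,m\}$ and $j_{-1}=1$. A strategy in a sum of two markets is \emph{decoupled} if the position in each market is adapted to the filtration of that market.
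\end{definition}

\subsubsection*{Objectives}
An \emph{objective} is a real function $R$ on the finitely supported laws on $\R$. We write $R(L)$ for its value at the law of $L$. A law-invariant risk measure $\rho$ gives the objective $R(L)=\rho(-L)$. We put
\[
\pi=\inf_\delta R(L(\delta)),\qquad
\pi^\sr=\inf_{\delta\text{ semi-recurrent}}R(L(\delta)).
\]
A class of strategies \emph{suffices} in a market if the infimum over that class equals $\pi$.

We extend $K_\lambda$ by $K_0(L)=\E[L]$, $K_{-\infty}(L)=\min L$ and $K_\infty(L)=\max L$. Then $\lambda\mapsto K_\lambda(L)$ is continuous and non-decreasing on $[-\infty,\infty]$. The next lemma is classical dynamic programming.

\begin{lemma}\label{lem:dp}
Let $\lambda\in\R$. For every strategy $\delta$ in a Markov market there is a semi-recurrent $\hat\delta$ with $K_\lambda(L(\hat\delta))\le K_\lambda(L(\delta))$. In a sum of two independent markets, $\hat\delta$ can be chosen decoupled.
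\end{lemma}

\begin{proof}
For each value $(i,y)$ of $(I_k,\delta_{k-1})$, let $\mathcal A_k(i,y)$ be the finite set of values that $\delta_k$ takes there. These actions lead only to pairs which $\delta$ also visits. Put $v_n(i,y)=Z_n(i)+c_n(i,-y)$ and
\begin{multline*}
v_k(i,y)=Z_k(i)+\min_{a\in\mathcal A_k(i,y)}\Big\{c_k(i,a-y)\\
+K_\lambda\big(v_{k+1}(I_{k+1},a)-a\cdot(S_{k+1}-S_k)\,\big|\,I_k=i\big)\Big\}.
\end{multline*}
The conditional versions of $K_\lambda$ are monotone, commute with the addition of known amounts and satisfy the tower property. By backward induction, the minimizers define a semi-recurrent strategy that is optimal among all strategies using these action sets. One of those is $\delta$.

In a sum of markets, define the action sets and value functions for each market separately. Since $K_\lambda$ is additive for independent variables, the sum of the two value functions solves the recursion for the product action sets, with separate minimizers.
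\end{proof}

\section{Hedging without memory under general objectives}\label{sec:general}

We call an objective \emph{regular} if it is non-decreasing for first-order stochastic dominance and upper semi-continuous. The latter means that $\limsup_jR(\mu_j)\le R(\mu)$ whenever $\mu_j\to\mu$ weakly with uniformly bounded supports. Examples are expected shortfall, upper quantiles, and $\E[\ell(L)]$ for any continuous non-decreasing $\ell$.

\begin{theorem}\label{thm:general}
Let $R$ be a regular objective. Semi-recurrent strategies suffice in every Markov market if and only if there are non-decreasing functions $g_\lambda\colon\R\to(-\infty,\infty]$ such that
\begin{equation}\label{eq:envelope}
R(\mu)=\inf_{\lambda\in\R}g_\lambda\big(K_\lambda(\mu)\big)\quad\text{for all }\mu.
\end{equation}
\end{theorem}

\begin{proof}
If \eqref{eq:envelope} holds, exchange the infima over $\delta$ and $\lambda$ and apply Lemma~\ref{lem:dp}.

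For the converse, fix $c\in\R$ and let $\Bc=\{\mu:R(\mu)\ge c\}$. This set is closed under the above convergence and under moving mass upwards. We show in three steps that any law outside $\Bc$ is separated from $\Bc$ by some $K_\lambda$. The translation of a measure by $w$ is denoted by $\tau_w$.

\emph{Step 1: An exchange property.} Let $w,w'\in\R$ and $p,p'>0$, and let $\nu\ge0$ be a finitely supported measure of mass $1-p-p'$. For laws $A,A'$ put
\[
\mu(A,A')=\nu+p\,\tau_wA+p'\,\tau_{w'}A'.
\]
We claim that
\begin{equation}\label{eq:exchange}
\mu(A,A)\in\Bc\ \text{ and }\ \mu(A',A')\in\Bc
\quad\Longrightarrow\quad\mu(A,A')\in\Bc.
\end{equation}

Let $Y\sim A$ and $Y'\sim A'$. By symmetry we may assume $\kappa:=\E[Y'-Y]\ge0$. Consider a two-period market with $\Hc_0=\{0\}$ and $S_0=S_1$. At date $0$ there are two distinguished states, with probabilities $p,p'$ and payments $w,w'$. The other states have probabilities and payments given by $\nu$, and nothing further happens after them. The distinguished states merge into one state at date $1$. There the agent may hold $0$ or $1$ unit of the instrument, at a cost of $\kappa$ per unit. At date $2$ the pair $(Y,Y')$ is drawn, the book pays $Y$, and $S_2-S_1=Y-Y'+\kappa$.

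The further loss is $Y$ without the instrument and $Y'$ with it. Hence the two semi-recurrent strategies give the laws $\mu(A,A)$ and $\mu(A',A')$, while a strategy that remembers $I_0$ can achieve $\mu(A,A')$. Now \eqref{eq:exchange} follows from $\pi=\pi^\sr$. The case $\nu=0$, $w=w'=0$ shows that $\Bc$ is convex.

\emph{Step 2: Separation on a grid.} Suppose that $\mu\notin\Bc$ and $\nu_0\in\Bc$. Shift $\mu$ upwards by a small $\varepsilon>0$, and then move a small mass to a sufficiently high point. By upper semi-continuity this gives $\bar\mu\notin\Bc$ with
\begin{equation}\label{eq:mubar}
K_\lambda(\bar\mu)\ge K_\lambda(\mu)+\varepsilon\ \text{ for all }\lambda\in[-\infty,\infty],
\qquad K_\infty(\bar\mu)>K_\infty(\nu_0).
\end{equation}
Let $h=2^{-N}$ and $G=h\mathbb Z\cap[-N,N]$. A superscript $N$ denotes rounding up to $h\mathbb Z$, and $\Bc_N$ is the set of members of $\Bc$ supported in $G$. For large $N$ we have $\bar\mu^N\notin\Bc$ and $\nu_0^N\in\Bc_N$, and both are supported in $(-N,N-1)$. We claim that there is $\lambda_N\in[-\infty,\infty)$ with
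\begin{equation}\label{eq:gridsep}
K_{\lambda_N}(\nu)\ge K_{\lambda_N}(\bar\mu^N)\quad\text{for all }\nu\in\Bc_N.
\end{equation}

Let $a$ be the smallest point charged by a member of $\Bc_N$. If $\bar\mu^N$ charges a point $\le a$, take $\lambda_N=-\infty$. Otherwise $\bar\mu^N$ has no mass at $a$ and lies in the simplex $\Delta$ of laws on $G\cap[a,N]$. The set $\Bc_N$ is closed and convex. It has interior points in $\Delta$, since mass can be moved from $a$ to all higher points.

A full-dimensional closed convex set is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \cite[Theorem~18.8]{Roc70}. Hence there is such a point $\mu_*\in\Bc_N$, with inner normal $u\colon G\cap[a,N]\to\R$, for which
\begin{equation}\label{eq:normal}
\langle u,\nu\rangle\ge\langle u,\mu_*\rangle>\langle u,\bar\mu^N\rangle\quad\text{for all }\nu\in\Bc_N.
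\end{equation}
The law $\mu_*$ has full support. Otherwise its unique supporting hyperplane would be that of a facet of $\Delta$, which cannot separate $\bar\mu^N\in\Delta$. It follows that $u$ is non-decreasing. By uniqueness of the normal, $\mu_*+t\sigma\in\Bc_N$ for small $t>0$ whenever $\sigma$ has total mass zero and $\langle u,\sigma\rangle>0$.

Let $b_1,\dots,b_r\ge0$ be the successive increments of $u$. Suppose that $(b_1,\dots,b_{r-1})$ and $(b_2,\dots,b_r)$ are linearly independent. Then there is a signed measure $\sigma$ of mass zero on $G\cap[a,N-h]$ with
\[
\langle u,\sigma\rangle=-\langle u,\tau_h\sigma\rangle>0.
\]
Let $U$ be the uniform law on this set, and scale $\sigma$ so that $A=U-\sigma$ and $A'=U+\sigma$ are laws. Use Step~1 with $w=0$, $w'=h$, $p=p'=t$ and
\[
\nu=\mu_*+t\sigma-t(U+\tau_hU),
\]
which is non-negative for small $t$. The laws $\mu(A,A)$ and $\mu(A',A')$ equal $\mu_*+t\sigma\mp t(\sigma+\tau_h\sigma)$, so they lie in $\Bc_N$ for small $t$. But $\mu(A,A')=\mu_*+t\tau_h\sigma$ does not, by \eqref{eq:normal}. This contradicts \eqref{eq:exchange}.

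The two vectors are therefore dependent. So either only $b_1$ is non-zero, or only $b_r$ is non-zero, or $(b_j)$ is a positive geometric sequence. In the first case $\bar\mu^N$ maximizes $\langle u,\cdot\rangle$ on $\Delta$, and in the second $\nu_0^N$ minimizes it. Both contradict \eqref{eq:normal}. Thus $u(x)$ is an increasing affine function of $x$, or of $e^{\lambda_Nx}/\lambda_N$ for some $\lambda_N\ne0$. This proves \eqref{eq:gridsep}.

\emph{Step 3: Passing to the limit.} Let $\lambda\in[-\infty,\infty]$ be a limit point of $(\lambda_N)$. If $\nu\in\Bc$, then $\nu^N\in\Bc_N$ for large $N$. Rounding changes each $K_{\lambda_N}$ by at most $2^{-N}$, so
\[
K_\lambda(\nu)\ge K_\lambda(\bar\mu)\ge K_\lambda(\mu)+\varepsilon\quad\text{for all }\nu\in\Bc.
\]
The choice $\nu=\nu_0$ and \eqref{eq:mubar} exclude $\lambda=\infty$. If $\lambda=-\infty$, replace it by a finite $\lambda$ with $K_\lambda(\mu)<K_{-\infty}(\mu)+\varepsilon$. In all cases we obtain $\lambda\in\R$ with $K_\lambda(\nu)>K_\lambda(\mu)$ for every $\nu\in\Bc$.

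Finally put $g_\lambda(x)=\sup\{R(\nu):K_\lambda(\nu)\le x\}$. Then $g_\lambda(K_\lambda(\mu))\ge R(\mu)$ for all $\lambda$. For every $c>R(\mu)$, the separation just proved gives $\lambda$ with $g_\lambda(K_\lambda(\mu))\le c$; if $\Bc$ is empty, any $\lambda$ will do. This proves \eqref{eq:envelope}.
\end{proof}

\begin{corollary}
Let $R$ be a regular objective, applied to the total cost of a Markov decision process. Deterministic Markov policies are optimal in every such process with finite horizon, states and actions if and only if \eqref{eq:envelope} holds.
\end{corollary}

\begin{proof}
The markets in Step~1 are such processes. Conversely, the backward induction of Lemma~\ref{lem:dp} applies to all of them.
\end{proof}

\section{Hedging without memory under convex risk measures}\label{sec:convex}

The markets used above have an indivisible instrument. For convex risk measures we obtain the classification from convex markets alone, and we can also treat finite memory and decoupling.

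Let $\rho$ be a law-invariant convex risk measure on $L^\infty$ of an atomless standard probability space, with $\rho(0)=0$. We assume the \emph{Lebesgue property}, that is, continuity along bounded, almost surely convergent sequences. Expected shortfall and the entropic risk measures have this property.

We use the following standard facts, see \cite{JST06} and \cite[Chapter~4]{FS16}. The function $R(L)=\rho(-L)$ satisfies
\[
R(L)=\max_z\big(\E[zL]-\beta(z)\big),\qquad
\beta(z)=\sup_{L\in L^\infty}\big(\E[zL]-R(L)\big)\ge0,
\]
where $z$ runs through the probability densities. The sets $\{\beta\le c\}$ are convex, law-invariant and weakly compact in $L^1$, hence uniformly integrable. The maximizers form the subdifferential $\partial R(L)$, which is convex, weakly compact and contained in $\{\beta\le2\|L\|_\infty\}$. The directional derivative of $R$ at $L$ in direction $\xi$ is $\max_{z\in\partial R(L)}\E[z\xi]$. We write $H(z)=\E[z\log z]$ for the relative entropy.

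\subsection{The classification}

We call a Markov market \emph{simple} if $n=2$, $d=1$, $S$ is a martingale, $\Hc_0=\{0\}$, $\Hc_1$ is a fixed compact interval, and the only cost is a proportional cost at date $1$ whose rate may depend on $I_1$. Thus the instrument is listed at date $1$ and can then be held up to a limit.

\begin{theorem}\label{thm:convex}
The following are equivalent.
\begin{itemize}
\item[(i)] Semi-recurrent strategies suffice in every Markov market.
\item[(ii)] There is $m\in\mathbb N$ such that strategies with memory $m$ suffice in every simple market.
\item[(iii)] Decoupled strategies suffice in every sum of two independent Markov markets.
\item[(iv)] There is a non-decreasing, convex, lower semi-continuous $\psi\colon[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ and $\psi\not\equiv0$ such that
\[
\rho(X)=\sup_{z:\,H(z)<\infty}\big(\E[-zX]-\psi(H(z))\big),\qquad X\in L^\infty.
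\]
\end{itemize}
In this case, with $\psi^*(t)=\sup_{x\ge0}(tx-\psi(x))$, every finitely valued $L$ satisfies
\begin{equation}\label{eq:inf}
R(L)=\inf_{\lambda>0}\big(K_\lambda(L)+\psi^*(1/\lambda)\big).
\end{equation}
\end{theorem}

The main work is to deduce (iv) from (ii) or (iii). We first find exponential subgradients at a rich family of losses, and then recover the penalty from them.

\subsection{Exponential subgradients}

Let $V,U_0,U_1,\zeta$ be uniform on $(0,1)$ and let $B$ be uniform on $\{0,1\}$, all independent. A \emph{test loss} is a variable
\[
L=f(V)+\varepsilon U_B,\qquad f\in C^1[0,1],\quad f'>0,\quad\varepsilon>0.
\]
Test losses form a convex cone, and their laws have no atoms. The \emph{Gibbs densities} of $L$ are $z_{\theta,L}=e^{\theta L}/\E[e^{\theta L}]$ for $\theta\ge0$.

\begin{lemma}\label{lem:basic}
\emph{(a)} Every subgradient at a test loss $L$ is a non-decreasing function of $L$.

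\emph{(b)} Let $c>0$, and let $L$ range over a norm-compact set of test losses. Then the exponents $\theta$ with $\beta(z_{\theta,L})\le c$ are bounded.
\end{lemma}

\begin{proof}
(a) If $z\in\partial R(L)$ and $\tilde L$ has the law of $L$, the subgradient inequality gives $\E[z\tilde L]\le\E[zL]$. So $(z,L)$ attains the upper Hardy--Littlewood bound and is comonotone. As $L$ has no atoms, the claim follows.

(b) Otherwise there are $\theta_j\to\infty$ and $L_j\to L$ with $\beta(z_{\theta_j,L_j})\le c$. For every $\eta>0$ these densities give mass tending to one to the event $\{L>\operatorname{ess\,sup}L-\eta\}$. The probability of this event tends to zero with $\eta$, which contradicts uniform integrability.
\end{proof}

We identify a subgradient with the corresponding right-continuous function on the interior of the range of $L$.

\begin{lemma}\label{lem:gibbs}
Assume \emph{(ii)} or \emph{(iii)}. For every test loss $L$, the set $\partial R(L)$ contains exactly one Gibbs density of $L$.
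\end{lemma}

\begin{proof}
Write $W=f(V)$ and $Y_b=\varepsilon U_b$, so that $L=W+Y_B$. Fix a finite partition of the range of $W$ into intervals, and let $[W]$ be the cell containing $W$. Under (iii) we take the trivial partition and $m=1$.

A \emph{quote} is a function $p$ of $([W],Y_0,Y_1,\zeta)$ whose conditional law given $([W],Y_0,Y_1)$ is equivalent to Lebesgue measure on $(0,1)$. It will be the price of a bet paying $B$. Put $J=([W],Y_0,Y_1,p)$. For $z\in\partial R(L)$ let
\[
Tz=\E[z(B-p)\mid W,J]=\tfrac12\big((1-p)\,z(W+Y_1)-p\,z(W+Y_0)\big),
\]
and let $v=\min_{z\in\partial R(L)}\|Tz\|_1$. The minimum exists by weak compactness.

\emph{Step 1: Using the hypothesis.} We claim that for each $\eta>0$ there are measurable functions $\gamma_1,\dots,\gamma_m$ with values in $[-1,1]$ and a label $j(W)\in\{1,\dots,m\}$ such that
\begin{equation}\label{eq:label}
\E[\gamma_{j(W)}(J)\,Tz]\ge v-2\eta\quad\text{for all }z\in\partial R(L).
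\end{equation}

Apply the minimax theorem to $\partial R(L)$ and the convex set of dyadic step functions of $(W,Y_0,Y_1,p)$ with values in $[-1,1]$. It gives such a function $\gamma$ with $\min_z\E[\gamma Tz]>v-\eta$. By the formula for the directional derivative, there is $t>0$ with
\begin{equation}\label{eq:gain}
R\big(L-t\gamma(B-p)\big)<R(L)-t(v-\eta).
\end{equation}
Let a bar denote rounding down to a dyadic grid, fine enough that $\gamma$ is a function of the rounded variables. Choose a sign $\chi$, depending on $\bar p$, with $\chi(\bar p-\frac12)\ge0$. Define a simple market by
\begin{gather*}
I_0=([W],\bar W),\qquad I_1=([W],\bar Y_0,\bar Y_1,\bar p),\qquad I_2=(I_1,B),\\
S_0=S_1=1,\qquad S_2=1+\chi(B-\tfrac12),\qquad\Hc_1=[0,2t],\\
Z_0=\bar W,\qquad Z_1=0,\qquad Z_2=\bar Y_B+t\chi(B-\bar p),
\end{gather*}
with cost rate $|\bar p-\frac12|$. Its strategies are $\delta_1=t+t\chi\tilde\gamma$, where $\tilde\gamma$ is $\Fc_1$-measurable and $|\tilde\gamma|\le1$. The resulting loss is
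\[
\bar W+\bar Y_B-t\tilde\gamma(B-\bar p).
\]
For a fine grid it is within $t\eta/3$ of $L-t\tilde\gamma(B-p)$, uniformly in $\tilde\gamma$.

A strategy with memory $m$ corresponds to a function $\hat\gamma=\gamma_{j(W)}(J)$. If the partition is trivial, the market is the sum of one that only pays $\bar W$ and an independent one containing the instrument, and a decoupled strategy corresponds to $\hat\gamma=\gamma_1(J)$. Under either hypothesis some such $\hat\gamma$ is within $t\eta/3$ of optimal. Since $R$ is $1$-Lipschitz on $L^\infty$, \eqref{eq:gain} yields
\[
R\big(L-t\hat\gamma(B-p)\big)\le R(L)-t(v-2\eta).
\]
The left side is at least $R(L)-t\E[\hat\gamma Tz]$ for each $z\in\partial R(L)$. This proves \eqref{eq:label}.

\emph{Step 2: Every minimizer $z$ of $\|Tz\|_1$ is a Gibbs density.} The functional
\[
(\gamma_1,\dots,\gamma_m)\longmapsto\E\Big[\max_j\E[\gamma_j(J)\,Tz\mid W]\Big]
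\]
is at most $\|Tz\|_1=v$, and its supremum is $v$ by \eqref{eq:label}. The conditional law of $J$ given $W$ depends only on $[W]$. Dominated convergence therefore shows that the functional is sequentially weak-$*$ continuous, so its supremum is attained. For a maximizing tuple and almost every $w$, some $\gamma_j$ agrees almost everywhere with the sign of $Tz(w,\cdot)$ on the set where the latter is non-zero.

Group these $w$ into finitely many classes according to their cell and this index $j$. If $w,w'$ belong to the same class, then $Tz(w,\cdot)\,Tz(w',\cdot)\ge0$ almost everywhere. Since the quote ranges over all of $(0,1)$, this forces
\[
z(w+y_0)\,z(w'+y_1)=z(w+y_1)\,z(w'+y_0)\quad\text{for a.e. }(y_0,y_1)\in(0,\varepsilon)^2.
\]
Thus $z(w+\cdot)$ and $z(w'+\cdot)$ are linearly dependent on $(0,\varepsilon)$.

All but countably many points of a class are limits from the right of points of the same class. Take such a point $w$, and suppose that $b=z(w+\cdot)$ does not vanish identically on $(0,\varepsilon)$. For arbitrarily small $h>0$ there is then $r_h\in[1,\infty)$ with
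\[
b(y+h)=r_hb(y),\qquad0<y<\varepsilon-h.
\]
Since $b$ is non-decreasing and positive near $\varepsilon$, it is positive throughout. Moreover $\log b$ is within $\log r_h$ of an affine function. Finally
\[
r_h^{\lfloor\varepsilon/(3h)\rfloor}\le b(2\varepsilon/3)/b(\varepsilon/3),
\]
so $r_h\to1$ and $\log b$ is affine.

Hence for almost every $w$ the function $z$ is either zero or a positive exponential on $(w,w+\varepsilon)$. These intervals overlap and cover the interior of the range of $L$. As $\E[z]=1$, it follows that $z$ is a Gibbs density. This proves existence.

\emph{Step 3: Uniqueness.} Suppose that $\partial R(L)$ contains two different Gibbs densities, and let $z\in\partial R(L)$ be their average. Put $F(w,y)=z(w+y)$ under (ii), and $F(w,y)=\E[z(W+y)]$ under (iii). In both cases $F(w,\cdot)$ is a positive combination of two different exponentials. Choose quotes $p_l$ converging in probability to
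\[
p_\infty=\frac{F(W,Y_1)}{F(W,Y_0)+F(W,Y_1)}.
\]
Under (ii) this is possible by refining the partition. Under (iii), $p_\infty$ does not depend on $W$.

Let $T_l$ and $v_l$ correspond to $p_l$. Under (ii), $v_l\le\|T_lz\|_1\to0$. Under (iii), \eqref{eq:label} with $m=1$ gives
\[
v_l\le\big\|\E[T_lz\mid Y_0,Y_1,p_l]\big\|_1\to0.
\]
By Step~2 the values $v_l$ are attained at Gibbs densities. Their exponents are bounded by Lemma~\ref{lem:basic}(b). A limit point $\theta$ of the exponents satisfies
\[
(1-p_\infty)e^{\theta Y_1}=p_\infty e^{\theta Y_0}\quad\text{almost surely.}
\]
So $F(w,\cdot)$ is a single exponential, a contradiction.
\end{proof}

\subsection{Recovering the penalty}

\begin{lemma}\label{lem:ball}
Assume \emph{(ii)} or \emph{(iii)}. For every $c>0$ there is $h(c)\in[0,\infty)$ with $\{\beta\le c\}=\{H\le h(c)\}$.
\end{lemma}

\begin{proof}
Let $\Sigma(L)=\max\{\E[zL]:\beta(z)\le c\}$. We first show that for a test loss $L$ the maximum is attained at a Gibbs density.

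For $t>0$ let $z_t$ be the Gibbs density in $\partial R(tL)$. Its exponent is locally bounded by Lemma~\ref{lem:basic}(b). It is continuous in $t$, because limits of subgradients are subgradients and $z_t$ is unique. Hence
\[
\beta(z_t)=t\E[z_tL]-R(tL)
\]
is continuous in $t$, and it tends to zero as $t\downarrow0$. Whenever $\beta(z)\le c$ we have
\[
\E[zL]\le\E[z_tL]+\frac{c-\beta(z_t)}{t}.
\]
If $\beta(z_t)=c$ for some $t$, then $z_t$ is a maximizer. Otherwise $\beta(z_t)<c$ for all $t$. By Lemma~\ref{lem:basic}(b), a subsequence of $(z_t)$ then converges to a Gibbs density as $t\to\infty$, and the limit is a maximizer.

If $z_{\theta,L}$ is a maximizer, then $\theta$ is a stationary point of the concave function $\vartheta\mapsto\vartheta\Sigma(L)-\log\E[e^{\vartheta L}]$. Thus
\[
\mathcal E(L):=\max_{\vartheta\ge0}\big(\vartheta\Sigma(L)-\log\E[e^{\vartheta L}]\big)=H(z_{\theta,L}).
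\]
We claim that $\mathcal E$ is constant on the test losses. Take a segment $L_s=(1-s)L_0+sL_1$ of test losses, with maximizers $z_{\theta_s,L_s}$. The exponents $\theta_s$ are bounded, so $s\mapsto\mathcal E(L_s)$ is Lipschitz. At almost every $s$, both $\mathcal E(L_s)$ and $\Sigma(L_s)$ are differentiable. At such a point each of these maxima has the same derivative as the function attaining it. Hence
\[
\frac{d}{ds}\Sigma(L_s)=\E[z_{\theta_s,L_s}(L_1-L_0)]
\]
and
\[
\frac{d}{ds}\mathcal E(L_s)=\theta_s\Big(\frac{d}{ds}\Sigma(L_s)-\E[z_{\theta_s,L_s}(L_1-L_0)]\Big)=0.
\]

Call the constant $h(c)$. By the Gibbs variational principle,
\[
\Sigma(L)=\max\{\E[zL]:H(z)\le h(c)\}
\]
for every test loss. Both sides are law-invariant, and both have the Lebesgue property by uniform integrability. Any bounded quantile function evaluated at $V$ is a bounded almost sure limit of test losses. So the identity holds on all of $L^\infty$. Closed convex subsets of $L^1$ with the same support function coincide.
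\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Clearly (i) implies (ii). Assume (ii) or (iii). By Lemma~\ref{lem:ball}, $\beta=\infty$ where $H=\infty$, and elsewhere $\beta=\psi\circ H$ with
\[
\psi(x)=\inf\{c>0:h(c)\ge x\}.
\]
This function is non-decreasing and lower semi-continuous, with $\psi(0)=0$. It is not identically zero because $h$ is finite.

For convexity of $\psi$ it suffices to show that $h$ is concave. Take events $A_q$ of probability $q$. For $x\ge0$ and small $q$, consider the densities
\[
z_{q,x}=1+\frac{x}{\log(1/q)}\Big(\frac{1_{A_q}}{q}-1\Big).
\]
They are affine in $x$, and $H(z_{q,x})\to x$ as $q\downarrow0$. For $i=0,1$ let $x_i=0$ or $0<x_i<h(c_i)$. Then $\beta(z_{q,x_i})\le c_i$ for small $q$. Convexity of $\beta$ and Lemma~\ref{lem:ball} give, in the limit,
\[
(1-s)x_0+sx_1\le h\big((1-s)c_0+sc_1\big),\qquad0\le s\le1.
\]
Hence $h$ is concave, and (iv) follows.

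Now assume (iv). Since $\psi$ eventually grows at least linearly, $\psi^*$ is finite on some interval $[0,t_0]$ with $t_0>0$, and
\[
\psi(x)=\sup_{t>0}\big(tx-\psi^*(t)\big).
\]
If $L$ is finitely valued, Jensen's inequality lets us restrict (iv) to the compact simplex of densities that are functions of $L$. The minimax theorem and the identity $\max_z(\E[zL]-tH(z))=K_{1/t}(L)$ then give \eqref{eq:inf}. Together with Lemma~\ref{lem:dp}, this implies (i) and (iii).
\end{proof}

For $\alpha\in(0,1)$, the expected shortfall of a loss is
\begin{equation}\label{eq:ES}
\ES_\alpha(L)=\min_{w\in\R}\Big(w+\frac{\E[(L-w)^+]}{1-\alpha}\Big)=\max_{z\le1/(1-\alpha)}\E[zL].
\end{equation}

\begin{corollary}
A coherent $\rho$ satisfies \emph{(i)--(iv)} if and only if it is an entropic value at risk, that is,
\[
\rho(X)=\max\{\E[-zX]:H(z)\le h\}
\]
for some $h\ge0$. For every $\alpha\in(0,1)$, expected shortfall violates all four conditions.
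\end{corollary}

\begin{proof}
In the coherent case $\beta$ takes only the values $0$ and $\infty$, so Lemma~\ref{lem:ball} shows that $\{\beta=0\}$ is an entropy ball. Conversely, every entropy ball gives (iv). A ball of positive radius contains unbounded densities, so it is not the set in \eqref{eq:ES}.
\end{proof}

\begin{remark}
The largest entropy of a density in \eqref{eq:ES} is $-\log(1-\alpha)$. Hence the smallest risk measure of the class that dominates $\ES_\alpha$ is
\[
\inf_{\lambda>0}\frac1\lambda\log\frac{\E[e^{\lambda L}]}{1-\alpha}.
\]
It can be used with the architecture \eqref{eq:sr} by treating $\lambda$ as one more trainable parameter. A desk that prefers to keep expected shortfall should instead give the network its accumulated loss, as in \cite{BO11}.
\end{remark}

\section{The cost of forgetting under expected shortfall}\label{sec:ES}

In this section $R=\ES_\alpha$ with $\frac12\le\alpha<1$, and $S$ is a martingale, as in the experiments of \cite{BGTW18}. Then $\pi\ge\E[Z]$. The difference is the premium charged for risk and frictions.

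\begin{theorem}\label{thm:ES}
In every Markov market with $n$ periods and martingale prices,
\begin{equation}\label{eq:upper}
\pi^\sr-\E[Z]\le\frac{14\sqrt n}{1-\alpha}\,\big(\pi-\E[Z]\big).
\end{equation}
For every $n\ge2$ there is such a market, with one instrument and no transaction costs, in which
\begin{equation}\label{eq:lower}
\pi^\sr-\E[Z]\ge\sqrt{n/8}\,\big(\pi-\E[Z]\big)>0.
\end{equation}
\end{theorem}

The order in $n$ is therefore exact. We do not claim that the dependence on $\alpha$ is optimal.

\subsection{Removing the memory of a strategy}

For a strategy $\delta$ define the centred martingale
\[
M_k(\delta)=\E[Z\mid\Fc_k]-\E[Z]-\sum_{l<k}\delta_l\cdot(S_{l+1}-S_l).
\]
Then $L(\delta)=\E[Z]+M_n(\delta)+C(\delta)$. The value $M_0$ does not depend on $\delta$. By the Markov property, $M_{k+1}(\delta)-M_k(\delta)$ is a fixed function of $(I_k,I_{k+1},\delta_k)$.

\begin{proposition}\label{prop:forget}
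For every strategy $\delta$ there is a semi-recurrent $\hat\delta$ with
\[
\E|M_n(\hat\delta)|+2\E[C(\hat\delta)]\le\tfrac43\Big((8\sqrt n+1)\,\E|M_n(\delta)|+2\E[C(\delta)]\Big).
\]
\end{proposition}

The idea is to let each state select one representative among the histories arriving there, and to trade as $\delta$ would after that history. All states bias their selection by one common fair coin. This preserves averages, and it lets a single non-negative supermartingale pay for all selection errors.

\begin{proof}
A \emph{history} is a path $u=(i_0,\dots,i_k)$ of positive probability. Its \emph{state} is $(i_k,\delta_{k-1}(u))$. Let $M(u)$ and $A(u)$ be the values on $u$ of the martingales $M_k(\delta)$ and $\E[|M_n(\delta)|\mid\Fc_k]$. Then $|M|\le A$. Put $a=\E|M_n(\delta)|$.

\emph{Step 1: Construction.} We build $\hat\delta$ forward in time using auxiliary randomness, with expectation $\mathbf E$. The symbol $\E$ continues to refer to the market alone. Let $\Gc_k$ be generated by the auxiliary randomness used up to date $k$.

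Along with $\hat\delta$ we define $\Fc_k$-measurable histories $U_k$ and $V_k$, both with state $X_k=(I_k,\hat\delta_{k-1})$. Start from $U_0=V_0=(I_0)$. Given $V_k$, put
\[
\hat\delta_k=\delta_k(V_k),\qquad U_{k+1}=(V_k,I_{k+1}).
\]
For $1\le k<n$, obtain $V_k$ as follows. Draw one fair sign $e_k$. For each value $x$ of $X_k$, draw two independent histories from the law of $U_k$ given $X_k=x$. Let $r_k(x)$ be the one with the smaller value of $e_kM$, or the first one in case of a tie. Set $V_k=r_k(X_k)$. For every outcome of these draws, $\hat\delta$ satisfies the constraints and is semi-recurrent.

Let $U_k'$ be a conditionally independent copy of $U_k$ given $X_k$, and put
\[
D_k=\E|M(U_k)-M(U_k')|.
\]
This number is $\Gc_{k-1}$-measurable. After averaging over $e_k$ and the draws, $r_k(x)$ has the law of $U_k$ given $X_k=x$. Therefore, for every function $\varphi$,
\begin{align}
\mathbf E\big[\E[\varphi(V_k)]\bigm|\Gc_{k-1}\big]&=\E[\varphi(U_k)],\label{eq:t1}\\
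\mathbf E\big[\E|M(U_k)-M(V_k)|\bigm|\Gc_{k-1}\big]&=D_k.\label{eq:t2}
\end{align}
The smaller value of $M$ is selected when $e_k=1$ and the larger when $e_k=-1$. Hence also
\begin{equation}\label{eq:t3}
\mathbf E\big[e_k\,\E[M(V_k)]\bigm|\Gc_{k-1}\big]=-\tfrac12D_k.
\end{equation}

\emph{Step 2: The loss of $\hat\delta$.} The history $V_k$ ends in $I_k$. By the Markov property, $U_{k+1}$ extends it with the true transition probabilities. Together with \eqref{eq:t1}, this shows by induction that $U_k$ and $V_k$ have the law of $(I_0,\dots,I_k)$ under $\mathbf E\E$. The cost of $\hat\delta$ at date $k<n$ is that of $\delta$ on $V_k$, and its final cost is that of $\delta$ on $U_n$. Thus
\begin{equation}\label{eq:means}
\mathbf E\E[C(\hat\delta)]=\E[C(\delta)],\qquad\mathbf E\E|M(U_n)|=a.
\end{equation}
Moreover $M_{k+1}(\hat\delta)-M_k(\hat\delta)=M(U_{k+1})-M(V_k)$. Summing over $k$ gives
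\begin{equation}\label{eq:telescope}
M_n(\hat\delta)=M(U_n)+\sum_{k=1}^{n-1}\big(M(U_k)-M(V_k)\big).
\end{equation}

\emph{Step 3: The selection errors.} Put
\[
\theta_k=\frac{e_1+\dots+e_k}{2\sqrt n},\qquad
\Phi_k=\E\big[2A(V_k)+\theta_kM(V_k)\big].
\]
Since $A$ and $M$ are martingales, their expectations at $U_k$ equal those at $V_{k-1}$. By \eqref{eq:t1} and \eqref{eq:t3},
\[
\mathbf E[\Phi_k\mid\Gc_{k-1}]=\Phi_{k-1}-\frac{D_k}{4\sqrt n}.
\]
Let $\tau$ be the first $k<n$ with $|\theta_k|>1$, and let $\tau=\infty$ if there is none. Up to and including time $\tau$ we have $|\theta_k|\le\frac32$, and so $\Phi_k\ge0$. Since $\Phi_0=2a$, optional stopping and \eqref{eq:t2} give
\[
\mathbf E\sum_{k=1}^{\tau\wedge(n-1)}\E|M(U_k)-M(V_k)|
=\mathbf E\sum_{k=1}^{\tau\wedge(n-1)}D_k\le8\sqrt n\,a.
\]
Combining this with \eqref{eq:means} and \eqref{eq:telescope}, we find
\[
\mathbf E\Big[1_{\{\tau=\infty\}}\big(\E|M_n(\hat\delta)|+2\E[C(\hat\delta)]\big)\Big]
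\le(8\sqrt n+1)a+2\E[C(\delta)].
\]
By Kolmogorov's inequality, $\{\tau=\infty\}$ has probability at least $\frac34$. Some outcome in this event therefore gives the required strategy.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $P(\delta)=\ES_\alpha(M_n(\delta)+C(\delta))$ be the premium of $\delta$. In \eqref{eq:ES} use the densities $1$ and $1+1_{\{M_n>0\}}-\P[M_n>0]$, both bounded by $2$. They give
\[
P(\delta)\ge\E[C(\delta)],\qquad P(\delta)\ge\tfrac12\E|M_n(\delta)|.
\]
Take $\hat\delta$ from Proposition~\ref{prop:forget}. The choice $w=0$ in \eqref{eq:ES} yields
\[
P(\hat\delta)\le\frac{\E|M_n(\hat\delta)|+2\E[C(\hat\delta)]}{2(1-\alpha)}
\le\frac{4(8\sqrt n+2)}{3(1-\alpha)}P(\delta)
\le\frac{14\sqrt n}{1-\alpha}P(\delta).
\]
Now take the infimum over $\delta$.
\end{proof}

\subsection{A market attaining the order}

\begin{proof}[Proof of \eqref{eq:lower}]
Let $r=\lfloor n/2\rfloor$, and let $\xi_1,\dots,\xi_r$ be independent fair signs. With probability $\alpha$ the market is inactive from the start. An inactive market has no payments and a constant price.

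Otherwise the market passes through at most $r$ rounds. In round $j$ the book pays $2^j\xi_j$ at date $2j-2$, where the position must be zero. At date $2j-1$ any position may be taken. The price then moves by $\pm1$ with equal probabilities, independently of the signs. After a downward move, or after round $r$, the market becomes inactive. The state records the price, whether the market is active, and the current payment. This is a Markov market with martingale prices and $\E[Z]=0$.

Every strategy has a centred loss $L$ that vanishes with probability at least $\alpha\ge\frac12$. By \eqref{eq:ES},
\[
\ES_\alpha(L)=\frac{\E[L^+]}{1-\alpha}=\tfrac12\E^{\mathrm a}|L|,
\]
where $\E^{\mathrm a}$ is conditional on an active start. The first payment cannot be hedged, so Jensen's inequality gives $\pi\ge1$.

Consider the strategy that holds $-x$ units at date $2j-1$, where $x$ is the loss accumulated so far. A downward move cancels the loss, and an upward move doubles it. The terminal loss is zero unless all $r$ moves are upward, in which case it is $2^{r+1}(\xi_1+\dots+\xi_r)$. Hence
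\[
\pi\le\E|\xi_1+\dots+\xi_r|\le\sqrt r.
\]

A semi-recurrent strategy takes a deterministic position in each active round. Let $N$ be the last round played. Given the price path, its loss is a constant plus $\sum_{j\le N}2^j\xi_j$. Averaging over $\xi_N$ gives
\[
\E^{\mathrm a}|L|\ge\E^{\mathrm a}[2^N]=\sum_{j<r}2^{-j}2^j+2^{1-r}2^r=r+1.
\]
Thus $\pi^\sr/\pi\ge(r+1)/(2\sqrt r)\ge\sqrt{n/8}$.
\end{proof}

\section{Memory hidden in the position}\label{sec:digits}

Our negative examples contain dates at which no position can be held. The reason is that a real-valued position can store the past in its low-order digits. Signalling through a control in this way is an old observation \cite{Bis73}. It also shows that the approximation result of \cite{BGTW18} can survive the reduction \eqref{eq:sr} for a reason unrelated to the Markov property.

\begin{proposition}
Let $R$ be regular. Suppose that the costs are continuous, and that the constraint sets have no isolated points and do not depend on the previous position. Then $\pi^\sr=\pi$. This remains true if $I$ is any finite-valued process and $Z$ is any function of its path.
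\end{proposition}

\begin{proof}
Perturb a given strategy by an arbitrarily small amount, within the constraints, so that each $\delta_k$ takes different values on different histories. Then $(I_k,\delta_{k-1})$ determines the history, so the perturbed strategy is semi-recurrent. Its loss converges uniformly to the original one, and $R$ is upper semi-continuous.
\end{proof}

This is no substitute for the conditions of Theorem~\ref{thm:convex}. If positions are restricted to finitely many lots, they supply only finite memory. If they are not, the optimum may be approached only by arbitrarily steep networks.

\begin{example}
Let $R=\ES_{1/2}$ and $n=2$, with no constraints. At date $0$ the book pays $W$, which equals $3$ with probability $\frac14$ and $0$ otherwise. The state $I_1$ is constant and $S_1=S_0$. At date $2$ the book pays an independent fair sign $Y=S_2-S_1$. The total cost is $|\delta_0|+\frac12|\delta_1-\delta_0|$. The strategy $\delta_0=0$, $\delta_1=1_{\{W=0\}}$ has risk $\frac74$.

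Consider any strategy, with positions $(a_0,a_1)$ on $\{W=3\}$ and $(b_0,b_1)$ on $\{W=0\}$, and write its risk as $\frac74+x$. Its cost is at least $\frac12(|\delta_0|+|\delta_1|)$. In \eqref{eq:ES} use the density equal to $2$ on $\{W=3\}$ and to $\frac23(1+sY)$ on $\{W=0\}$. The choices $s=\frac12$ and $s=1$ give
\[
4x\ge|a_0|+|a_1|+|b_0|,\qquad4x\ge1-b_1.
\]
In particular $\pi=\frac74$, and no optimal strategy is semi-recurrent. If $\delta_1=f(\delta_0)$ with Lipschitz constant $\ell$, then $1-8x\le b_1-a_1\le4\ell x$. Every such network therefore has excess risk at least $1/(4\ell+8)$, whatever its size.
\end{example}

\begin{thebibliography}{BGTW18}

\bibitem[AJ12]{AJ12}
A.~Ahmadi-Javid, \emph{Entropic value-at-risk: a new coherent risk measure}, Journal of Optimization Theory and Applications \textbf{155} (2012), 1105--1123.

\bibitem[BGTW18]{BGTW18}
H.~Buehler, L.~Gonon, J.~Teichmann and B.~Wood, \emph{Deep hedging}, arXiv:1802.03042 (2018); Quantitative Finance \textbf{19} (2019), 1271--1291. Numbering refers to the preprint.

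\bibitem[Bis73]{Bis73}
J.-M.~Bismut, \emph{An example of interaction between information and control: the transparency of a game}, IEEE Transactions on Automatic Control \textbf{18} (1973), 518--522.

\bibitem[BMW22]{BMW22}
H.~Buehler, P.~Murray and B.~Wood, \emph{Deep Bellman hedging}, arXiv:2207.00932 (2022).

\bibitem[BO11]{BO11}
N.~B\"auerle and J.~Ott, \emph{Markov decision processes with average-value-at-risk criteria}, Mathematical Methods of Operations Research \textbf{74} (2011), 361--379.

\bibitem[BR14]{BR14}
N.~B\"auerle and U.~Rieder, \emph{More risk-sensitive Markov decision processes}, Mathematics of Operations Research \textbf{39} (2014), 105--120.

\bibitem[DS66]{DS66}
C.~Derman and R.~E.~Strauch, \emph{A note on memoryless rules for controlling sequential control processes}, Annals of Mathematical Statistics \textbf{37} (1966), 276--278.

\bibitem[FK11]{FK11}
H.~F\"ollmer and T.~Knispel, \emph{Entropic risk measures: coherence vs.\ convexity, model ambiguity and robust large deviations}, Stochastics and Dynamics \textbf{11} (2011), 333--351.

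\bibitem[FS16]{FS16}
H.~F\"ollmer and A.~Schied, \emph{Stochastic finance: an introduction in discrete time}, 4th ed., De Gruyter, 2016.

\bibitem[HM72]{HM72}
R.~A.~Howard and J.~E.~Matheson, \emph{Risk-sensitive Markov decision processes}, Management Science \textbf{18} (1972), 356--369.

\bibitem[HPG23]{HPG23}
J.~L.~Hau, M.~Petrik and M.~Ghavamzadeh, \emph{Entropic risk optimization in discounted MDPs}, Proceedings of AISTATS, 2023.

\bibitem[HTZ21]{HTZ21}
B.~Horvath, J.~Teichmann and \v{Z}.~\v{Z}uri\v{c}, \emph{Deep hedging under rough volatility}, arXiv:2102.01962 (2021).

\bibitem[JST06]{JST06}
E.~Jouini, W.~Schachermayer and N.~Touzi, \emph{Law invariant risk measures have the Fatou property}, Advances in Mathematical Economics \textbf{9} (2006), 49--71.

\bibitem[KS09]{KS09}
M.~Kupper and W.~Schachermayer, \emph{Representation results for law invariant time consistent functions}, Mathematics and Financial Economics \textbf{2} (2009), 189--210.

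\bibitem[Mac82]{Mac82}
M.~J.~Machina, \emph{``Expected utility'' analysis without the independence axiom}, Econometrica \textbf{50} (1982), 277--323.

\bibitem[MGV23]{MGV23}
A.~Marthe, A.~Garivier and C.~Vernade, \emph{Beyond average return in Markov decision processes}, Advances in Neural Information Processing Systems \textbf{36} (2023).

\bibitem[MPST24]{MPST24}
X.~Mu, L.~Pomatto, P.~Strack and O.~Tamuz, \emph{Monotone additive statistics}, Econometrica \textbf{92} (2024), 995--1031.

\bibitem[MZ77]{MZ77}
J.-F.~Mertens and S.~Zamir, \emph{The maximal variation of a bounded martingale}, Israel Journal of Mathematics \textbf{27} (1977), 252--276.

\bibitem[Pra64]{Pra64}
J.~W.~Pratt, \emph{Risk aversion in the small and in the large}, Econometrica \textbf{32} (1964), 122--136.

\bibitem[Roc70]{Roc70}
R.~T.~Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

\bibitem[RW09]{RW09}
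M.~Rabin and G.~Weizs\"acker, \emph{Narrow bracketing and dominated choices}, American Economic Review \textbf{99} (2009), 1508--1543.

\bibitem[ZG26]{ZG26}
S.~Zhang and F.~Godin, \emph{Insights on time-consistent deep hedging under elicitable dynamic risk measures}, arXiv:2609.02014 (2026).

\end{thebibliography}

\end{document}
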